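# Convex optimistic counterparts of linear equations: Columns, balls and rank one

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the compact convex sets of matrix perturbations for which the optimistic counterpart of $Ax=b$, $x\in K$ is convex for every $b$ and every regular nominal matrix $A$. Here $K$ is a closed convex cone with nonempty interior, "regular" means that no scenario has a recession direction, and such an $A$ is assumed to exist. For $n\ge2$ nonnegative variables the set must act on vectors like column-wise uncertainty. For free variables it must act like a Euclidean norm-bounded set or have rank one. For free variables we also find the fraction of the distance to rank deficiency up to which convexity is guaranteed: within a factor of six for every ellipsoid, and exactly for entrywise $l_r$ balls.

*Keywords:* Optimistic counterpart; Robust optimization; Uncertain linear equations; Hidden convexity

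## 1. Introduction

Let $K\subseteq\mathbb R^n$ be a closed convex cone with nonempty interior, and consider the uncertain conic linear program

$$
\text{(LP)}\qquad \min\{c^Tx:\ (A+\Delta)x=b,\ x\in K\}.
$$

The nominal matrix $A\in\mathbb R^{m\times n}$ and the vectors $b,c$ are certain. The perturbation $\Delta$ belongs to a nonempty compact convex set $\mathcal U$. Write $\mathcal Ux=\{\Delta x:\Delta\in\mathcal U\}$. The *optimistic counterpart* of (LP), in the sense of Beck and Ben-Tal [2], minimizes $c^Tx$ over the points that are feasible in at least one scenario:

$$
S_{\mathcal U}(A,b)=\{x\in K:\ b-Ax\in\mathcal Ux\}. \tag{1.1}
$$

We call $A$ *regular* if $(A+\Delta)x\ne0$ for all $\Delta\in\mathcal U$ and all nonzero $x\in K$. By compactness, this is the same as boundedness of (1.1) for every $b$. We assume throughout that a regular matrix exists. The set $\mathcal U$ has the *convexity property on $K$* if (1.1) is convex for every regular $A$ and every $b$.

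Beck and Ben-Tal observed that an optimistic counterpart may or may not be convex, depending on both the sign constraints and the uncertainty set [2, Example 2.1]. Their principle "primal worst equals dual best" supplies one source of convexity: with nonnegative variables and column-wise uncertainty, the optimistic counterpart is the dual of a robust problem. Such problems are Dantzig's generalized linear programs [6], and the mechanism is developed further in [7,13,14]. It is also known that unstructured norm-bounded uncertainty gives ellipsoidal solution sets [5]. For interval uncertainty, the solution set was described by Oettli and Prager [10], and Rohn [12] characterized the systems for which it is nonconvex. Each of these works starts from a prescribed kind of uncertainty. We ask the converse question, which to our knowledge has not been considered: *which uncertainty sets have the convexity property?*

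Section 2 presents three families with the property and a test for convexity that does not involve the nominal data. In Section 3 we prove that there are no other families. Unless $K$ is the whole space or a half-space, duality with a robust problem is the only source of the convexity property. For those two cones, the sets with the property are exactly the norm-bounded and the rank-one sets. No symmetry, smoothness or full dimensionality of $\mathcal U$ is assumed. In the last section the variables are free, and we measure how far an ellipsoid or an $l_r$ ball must be shrunk before convexity is guaranteed.

## 2. The optimistic feasible set

Unmarked norms are Euclidean. The set (1.1) depends on $\mathcal U$ only through the sets $\mathcal Ux$, which we describe by their support function and their graph:

$$
h(y,x)=\max_{\Delta\in\mathcal U}y^T\Delta x,\qquad G_{\mathcal U}=\{(x,w)\in\mathbb R^n\times\mathbb R^m:\ w\in\mathcal Ux\}.
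$$

The graph is closed, and it contains every real multiple of each of its points. If $K$ is $\mathbb R^n$ or a half-space, then $K\cup-K=\mathbb R^n$. Regularity then means that every $A+\Delta$ has full column rank, so that $m\ge n$.

**Example 2.1** (*Additive sets*). Call $\mathcal U$ *additive on $K$* if

$$
\mathcal U(x+x')=\mathcal Ux+\mathcal Ux'\quad\text{for all }x,x'\in K.
$$

The part of $G_{\mathcal U}$ lying over $K$ is then a convex cone, so (1.1) is convex. For $K=\mathbb R^n_+$, additivity says that $\mathcal Ux=\sum_jx_j\,\mathcal Ue_j$ for $x\ge0$. In other words, $\mathcal U$ acts as though its columns varied independently.

Additive sets are covered by the duality of [2]. Indeed, $h(y,\cdot)$ is additive and positively homogeneous on $K$, so $h(y,x)=H(y)^Tx$ on $K$ for some vector $H(y)$. With $K^*$ the dual cone, the robust counterpart of the dual of (LP) is

$$
\max\{b^Ty:\ c-A^Ty-H(y)\in K^*\}. \tag{2.1}
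$$

Its Lagrangian, with multiplier $x\in K$, is $c^Tx+y^T(b-Ax)-h(y,x)$. The supremum over $y$ is $c^Tx$ if $b-Ax\in\mathcal Ux$ and $+\infty$ otherwise. Hence the dual of (2.1) is the optimistic counterpart of (LP). □

**Example 2.2** (*Norm-bounded sets*). Call $\mathcal U$ *norm-bounded* if, for some matrices $C,L,R$,

$$
h(y,x)=y^TCx+\|L^Ty\|\,\|Rx\|\quad\text{for all }x,y. \tag{2.2}
$$

This says that $\mathcal U$ acts on vectors like $\{C+LDR:\|D\|\le1\}$, with either the spectral or the Frobenius norm.

Let $K$ be $\mathbb R^n$ or a half-space, and let $A$ be regular. Absorb $C$ into $A$. Apart from the trivial case $L=0$, we may take $L$ of full column rank, with pseudoinverse $L^\dagger$. Then (1.1) consists of the points $x\in K$ such that

$$
b-Ax\in\operatorname{range}L,\qquad \|L^\dagger(b-Ax)\|^2-\|Rx\|^2\le0.
$$

Regularity gives $\|L^\dagger Az\|>\|Rz\|$ whenever $z\ne0$ and $Az\in\operatorname{range}L$. The quadratic function is therefore convex on the affine set defined by the first condition, and (1.1) is convex (cf. [5]).

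Duality does not explain this example. For $K=\mathbb R^n$, a Frobenius ball $\mathcal U$ and $c\neq0$, the robust counterpart of the dual of (LP) is infeasible. □

**Example 2.3** (*Rank-one sets*). Say that $\mathcal U$ has *rank one* if $\operatorname{rank}(\Delta-\Delta')\le1$ for all $\Delta,\Delta'\in\mathcal U$. This holds when only one row or only one column is uncertain.

Again let $K$ be $\mathbb R^n$ or a half-space, and let $A$ be regular. Suppose that $Mx=b=(M+lr^T)x'$, where $M$ and $M+lr^T$ belong to $A+\mathcal U$. Put $a=r^Tx$ and $a'=r^Tx'$. Then

$$
(M+\tau lr^T)(x'-x)=\big(\tau(a'-a)-a'\big)\,l.
$$

If $aa'<0$, this vanishes for some $\tau\in(0,1)$, contrary to regularity. Hence $aa'\ge0$. For $s\in[0,1]$,

$$
(M+\tau lr^T)\big((1-s)x+sx'\big)-b=\big(\tau((1-s)a+sa')-sa'\big)\,l,
$$

and since $aa'\geq0$, this vanishes for some $\tau\in[0,1]$. Thus (1.1) is convex. □

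To obtain necessary conditions we construct regular systems that have two prescribed solutions.

**Lemma 2.1.** *Let $z\ne0$ and $w\in\mathbb R^m$. A regular matrix $A$ with $Az=-w$ exists in each of the following cases:*

(i) $z\notin K\cup-K$;

(ii) $m\ge n$ *and* $w\notin\mathcal Uz$.

**Proof.** Let $A_0=-wz^T/\|z\|^2$. We take $A=A_0+tB$, where $Bz=0$ and $t$ is large.

(i) Let $K_0=K\cap-K$ and $k=\dim K_0$. Since $K\neq\mathbb R^n$ has nonempty interior, there is a point $x\in K\setminus K_0$. The subspace $K_0+\mathbb Rx$ lies in $K\cup-K$, so the existence of a regular matrix implies $m\ge k+1$.

The cone $K\cap K_0^\perp$ is pointed, and it meets the projection of the line $\mathbb Rz$ onto $K_0^\perp$ only at the origin. Separating this projected line from a compact base of the cone gives $a\in K_0^\perp$ such that $a^Tz=0$ and $a^Tx>0$ on $K\setminus K_0$. Since $z\notin K_0$, there are also $k$ linear forms that vanish at $z$ and are independent on $K_0$. Take these $k+1$ forms, followed by zero rows, as the rows of $B$. Then $\ker B\cap K=\{0\}$, so $\|Bx\|\ge\varepsilon\|x\|$ on $K$ for some $\varepsilon>0$. Hence $A$ is regular for large $t$.

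(ii) Choose $y$ with $y^Tw>h(y,z)$. Since $m\ge n$, there is a matrix $B$ with $\ker B=\mathbb Rz$ and $y^TB=0$. Suppose that

$$
(A_0+t_jB+\Delta_j)x_j=0,\qquad \|x_j\|=1,\quad \Delta_j\in\mathcal U,\quad t_j\to\infty.
$$

Along a subsequence, $x_j\to x$ and $\Delta_j\to\Delta\in\mathcal U$. Dividing by $t_j$ gives $Bx=0$, so $x=\pm z/\|z\|$. Multiplying by $y^T$ instead gives, in the limit, $y^T(A_0+\Delta)z=0$. Thus $y^Tw=y^T\Delta z\le h(y,z)$, a contradiction. □

The next lemma allows a second uncertainty set, which will be needed in Section 4. Regularity always refers to $\mathcal U$. We write $\operatorname{cone}\{P,Q\}$ for the set of nonnegative combinations of $P$ and $Q$.

**Lemma 2.2.** *Let $\mathcal V\subset\mathbb R^{m\times n}$ be nonempty, compact and convex.*

(a) *Suppose that $S_{\mathcal V}(A,b)$ is convex for all regular $A$ and all $b$. Let $P=(x,w)$ and $Q=(x',w')$ belong to $G_{\mathcal V}$, with $x,x'\in K$. If $x-x'\notin K\cup-K$, or if $m\ge n$ and $P-Q\notin G_{\mathcal U}$, then $\operatorname{cone}\{P,Q\}\subseteq G_{\mathcal V}$.*

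(b) *For $K=\mathbb R^n$, the set $S_{\mathcal V}(A,b)$ is convex for all regular $A$ and all $b$ if and only if*

$$
P,Q\in G_{\mathcal V}\quad\Longrightarrow\quad P+Q\in G_{\mathcal V}\ \text{ or }\ P-Q\in G_{\mathcal U}. \tag{2.3}
$$

**Proof.** (a) It suffices to show that the segment $[P,Q]$ lies in $G_{\mathcal V}$. If $x=x'$, this follows from the convexity of $\mathcal Vx$. Otherwise Lemma 2.1 gives a regular $A$ with $Ax+w=Ax'+w'$. Denote this vector by $b$. Then $[x,x']\subseteq S_{\mathcal V}(A,b)$, and the map $\xi\mapsto(\xi,b-A\xi)$ takes $[x,x']$ onto $[P,Q]$.

(b) Necessity follows from (a). Conversely, let $A$ be regular and let $x\ne x'$ belong to $S_{\mathcal V}(A,b)$. The points $P=(x,b-Ax)$ and $Q=(x',b-Ax')$ lie in $G_{\mathcal V}$, and regularity gives $P-Q\notin G_{\mathcal U}$. By (2.3), $(x+x')/2\in S_{\mathcal V}(A,b)$. Being closed and midpoint convex, this set is convex. □

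For square systems, convexity also passes between a system and its dual, even for a fixed nominal matrix.

**Proposition 2.1.** *Let $K=\mathbb R^n$ and $m=n$, and let $A$ be regular. Then $S_{\mathcal U}(A,b)$ is convex for all $b$ if and only if $S_{\mathcal U^T}(A^T,c)$ is convex for all $c$.*

**Proof.** The set $\widehat{\mathcal U}=\{\Delta:\Delta x\in\mathcal Ux\text{ for all }x\}$ is compact and convex, and has the same function $h$ as $\mathcal U$. Hence $\widehat{\mathcal U}x=\mathcal Ux$ and $\widehat{\mathcal U}^Ty=\mathcal U^Ty$. The two feasible sets are therefore $\mathcal Nb$ and $\mathcal N^Tc$, where $\mathcal N=\{(A+\Delta)^{-1}:\Delta\in\widehat{\mathcal U}\}$.

Suppose that every $\mathcal Nb$ is convex, and let $N\in\operatorname{conv}\mathcal N$. Then $b\in(A+\mathcal U)Nb$ for all $b$. It follows that $N$ is injective and $N^{-1}-A\in\widehat{\mathcal U}$. Thus $\mathcal N$ is convex, and so is every $\mathcal N^Tc$. The converse follows by transposition. □

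## 3. Columns, balls and rank one

We now show that Examples 2.1–2.3 exhaust the possibilities.

**Theorem 3.1.** *Let $\mathcal U$ be a nonempty compact convex set and $K$ a closed convex cone with nonempty interior, and assume that a regular matrix exists.*

(a) *If $K$ is neither $\mathbb R^n$ nor a half-space, then $\mathcal U$ has the convexity property on $K$ if and only if it is additive on $K$. In that case the optimistic counterpart is the dual of the robust problem (2.1).*

(b) *If $K$ is $\mathbb R^n$ or a half-space, then $\mathcal U$ has the convexity property on $K$ if and only if it is norm-bounded, in the sense of (2.2), or has rank one.*

The proof of (b) rests on the following property of the graph $G=G_{\mathcal U}$:

$$
P,Q\in G\quad\Longrightarrow\quad \operatorname{cone}\{P,Q\}\subseteq G\ \text{ or }\ \operatorname{cone}\{P,-Q\}\subseteq G. \tag{3.1}
$$

In projective terms, $G$ meets every line in a connected set. Conditions of this kind, and the principle that they lead to ruled quadrics, are classical; see Kneser [8], Marchaud [9] and Bisztriczky [4]. The next lemma is an instance of that principle. We prove it directly, since the boundary of our graph is not known in advance to be smooth or free of flat pieces.

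**Lemma 3.1.** *Let $\mathcal U\subset\mathbb R^{2\times2}$ be compact and convex, with $0\in\operatorname{int}\mathcal Ux$ for all $x\ne0$. If its graph satisfies (3.1), then (2.2) holds with nonsingular $L,R\in\mathbb R^{2\times2}$.*

**Proof.** For $x\ne0$ let

$$
\gamma(x,w)=\max_{\|y\|=1}\frac{y^Tw}{h(y,x)}
$$

be the gauge of $\mathcal Ux$. This function is locally Lipschitz and positively homogeneous in $w$, and $\gamma(tP)=\gamma(P)$ for all $t\ne0$. The nonzero points of $G$ are those with $\gamma\le1$. Put

$$
\Gamma=\{\gamma=1\}=\{(x,w):x\ne0,\ w\in\operatorname{bd}\mathcal Ux\}.
$$

Call a matrix $D$ a *ruling* if $(x,Dx)\in\Gamma$ for all $x\ne0$. The rulings form a compact set of nonsingular matrices. Hence the sets $\mathcal D_+$ and $\mathcal D_-$ of rulings with positive and negative determinant are both compact.

*Step 1: each point of $\Gamma$ lies on the graph of a ruling from each class.* By Rademacher's theorem and homogeneity in $w$, the points of differentiability of $\gamma$ are dense in $\Gamma$. By compactness it suffices to treat such a point $P=(x_0,w_0)$.

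Let $g=\nabla\gamma(P)$. The two homogeneity relations give $g^T(0,w_0)=1$ and $g^TP=0$, and hence $g^T(x_0,0)=-1$. Choose nonzero $\zeta,\omega\in\mathbb R^2$ with $g^T(\zeta,0)=g^T(0,\omega)=0$. Then $\{x_0,\zeta\}$ and $\{w_0,\omega\}$ are bases. For $s\in\mathbb R$ define $D_s$ by

$$
D_sx_0=w_0,\qquad D_s\zeta=s\omega.
$$

Its graph $\Pi_s$ contains $P$ and is orthogonal to $g$. Its determinant is $s$ times a nonzero constant.

Let $I$ be the set of $s$ for which $\Pi_s$ contains a point with $\gamma<1$. Let $O$ be the set of $s$ for which it contains a point with $\gamma>1$. Both sets are open. Evaluating $\gamma(\zeta,s\omega)$ shows that $0\in I$ and that $s\in O$ for all large $|s|$.

We claim that $I$ and $O$ are disjoint. Suppose that $s$ lies in both, and take $Z\in\Pi_s$ with $\gamma(Z)>1$. A point of $\Pi_s$ with $\gamma<1$ is a multiple of neither $P$ nor $Z$. After replacing $Z$ by $-Z$ if necessary, we therefore have $\gamma(P+t_1Z)<1$ for some $t_1<0$. Also $\gamma(P+t_2Z)>1$ for some large $t_2>0$. Both inequalities remain true for $Z'=Z-\varepsilon(0,w_0)$ when $\varepsilon>0$ is small. Since $g^TZ'=-\varepsilon$, we have $\gamma(P+t_3Z')>1$ for some $t_3\in(t_1,0)$. Now $P$ and $Q=P+t_1Z'$ belong to $G$, whereas

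$$
P+t_3Z'\in\operatorname{cone}\{P,Q\}\setminus G,\qquad P+t_2Z'\in\operatorname{cone}\{P,-Q\}\setminus G.
$$

This contradicts (3.1) and proves the claim.

By connectedness, there are $s_-<0<s_+$ outside $I\cup O$. The matrices $D_{s_-}$ and $D_{s_+}$ are rulings with determinants of opposite signs.

*Step 2: if $D\in\mathcal D_+$ and $E\in\mathcal D_-$, then $D-E$ is singular.* The matrix $E^{-1}D$ has negative determinant, so it has a positive eigenvalue $\lambda$. Thus $Dx=\lambda Ex$ for some $x\ne0$. Since $\gamma(x,Dx)=\gamma(x,Ex)=1$, we get $\lambda=1$.

*Step 3: if $D,D'\in\mathcal D_+$ are distinct, then $D-D'$ is nonsingular.* Otherwise $D-D'=lr^T$ with $l,r\ne0$. Choose a basis $x_1,x_2$ with $r^Tx_1=0$ and $r^Tx_2=1$. For every $E\in\mathcal D_-$, Step 2 gives

$$
\det\big[(E-D)x_1,\ (E-D)x_2\big]=0=\det\big[(E-D)x_1,\ (E-D)x_2+l\big].
$$

Subtracting shows that $Ex_1\in Dx_1+\mathbb Rl$. By Step 1, the whole boundary of $\mathcal Ux_1$ then lies on a line, which is impossible.

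*Step 4: conclusion.* By Step 1, $\mathcal D_+$ is infinite. Choose three of its members. Vanishing on their graphs imposes nine linear conditions on the ten-dimensional space of quadratic forms on $\mathbb R^4$. Hence some nonzero form $q$ vanishes on all three graphs.

By Steps 2 and 3, the graph of any $E\in\mathcal D_-$ meets these three graphs in three distinct lines through the origin. So $q$ vanishes on the graph of $E$, and by Step 1 it vanishes on $\Gamma$.

For some $x\ne0$ the polynomial $q(x,\cdot)$ is nonzero, and its zero set contains the closed curve $\operatorname{bd}\mathcal Ux$. A conic that contains a simple closed curve is an ellipse. Therefore $q(0,\cdot)$ is definite. Changing the sign of $q$ if necessary and completing the square, we obtain

$$
q(x,w)=\|L^{-1}(w-Cx)\|^2-x^TWx
$$

with $L$ nonsingular and $W$ symmetric. For every $x\ne0$, the curve $\operatorname{bd}\mathcal Ux$ lies in the zero set of $q(x,\cdot)$. Thus $W\succ0$ and $\mathcal Ux=\{w:q(x,w)\le0\}$. This is (2.2) with $R=W^{1/2}$. □

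**Proof of Theorem 3.1.** Sufficiency and the statement about (2.1) were shown in Examples 2.1–2.3. Assume that $\mathcal U$ has the convexity property.

(a) Let $K_0=K\cap-K$. The hypothesis on $K$ gives $\dim K_0^\perp\ge2$. Take $x,x'\in K$ whose projections onto $K_0^\perp$ are linearly independent. The sets

$$
\{t\ge0:x-tx'\in K\},\qquad\{t\ge0:x-tx'\in-K\}
$$

are closed and disjoint. The first contains $0$, and it is bounded because $-x'\notin K$. They cannot cover $[0,\infty)$, so $x-tx'\notin K\cup-K$ for some $t>0$.

Given $w\in\mathcal Ux$ and $w'\in\mathcal Ux'$, apply Lemma 2.2(a) with $\mathcal V=\mathcal U$ to $(x,w)$ and $t(x',w')$. It yields $w+w'\in\mathcal U(x+x')$. The pairs $x,x'$ considered are dense in $K\times K$, so by continuity $\mathcal Ux+\mathcal Ux'\subseteq\mathcal U(x+x')$ for all pairs. The opposite inclusion always holds.

(b) Translating $\mathcal U$ and compensating in $A$, we may assume that $0$ lies in the relative interior of $\mathcal U$.

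We first verify (3.1). That condition is unaffected by changing the sign of $P$ or of $Q$, so we may assume that both points lie over $K$. If $\operatorname{cone}\{P,-Q\}\not\subseteq G$, then $sP-tQ\notin G$ for some $s,t>0$. Lemma 2.2(a), applied to $sP$ and $tQ$, gives $\operatorname{cone}\{P,Q\}\subseteq G$.

Next let $\mathcal W=\operatorname{span}\mathcal U$. If $\pm D\in\mathcal U$, the points

$$
P=(x+x',\,D(x+x')),\qquad Q=(x-x',\,-D(x-x')) \tag{3.2}
$$

belong to $G$, and $P+Q=2(x,Dx')$, $P-Q=2(x',Dx)$. By (3.1),

$$
Dx'\in\mathcal Ux\quad\text{or}\quad Dx\in\mathcal Ux'.
$$

Suppose that $Dx\ne0$, and replace $x'$ by $\varepsilon x'$. For small $\varepsilon>0$ the second alternative fails, so $Dx'\in\mathcal Wx$. By scaling, this holds for every $D\in\mathcal W$ with $Dx\ne0$. Such matrices are dense in $\mathcal W$ whenever $\mathcal Wx\ne\{0\}$, and then $\mathcal Wx'\subseteq\mathcal Wx$ for all $x'$.

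Consequently, all the nonzero subspaces $\mathcal Wx$ coincide with one subspace $Y$. Let $X$ be the orthogonal complement of the common kernel of $\mathcal W$. If $\dim X\le1$ or $\dim Y\le1$, then $\mathcal U$ has rank one. Assume that both dimensions are at least two. For every nonzero $x\in X$, the set $\mathcal Ux$ is a neighborhood of $0$ in $Y$.

Take two-dimensional subspaces $X'\subseteq X$ and $Y'\subseteq Y$, and let $\pi$ be the orthogonal projection onto $Y'$. The graph of $\{\pi\Delta|_{X'}:\Delta\in\mathcal U\}$ is a linear image of $G\cap(X'\times Y)$, so it inherits (3.1). Lemma 3.1 applies and shows that $h$ has the form (2.2) on $Y'\times X'$.

It remains to combine these representations. Put

$$
o(y,x)=\tfrac12\big(h(y,x)-h(-y,x)\big),\qquad e(y,x)=\tfrac12\big(h(y,x)+h(-y,x)\big).
$$

On every product $Y'\times X'$, the function $o$ is bilinear and $e$ is a product of two Euclidean norms. Fix nonzero $x_0\in X$ and $y_0\in Y$. Each of the following assertions involves at most two vectors from each space at a time, and therefore holds on all of $Y\times X$:

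- $o$ is bilinear;
- $e(y,x)\,e(y_0,x_0)=e(y,x_0)\,e(y_0,x)$;
- $e(\cdot,x_0)$ and $e(y_0,\cdot)$ are norms satisfying the parallelogram law.

Such norms come from inner products, so $h=o+e$ has the form (2.2) on $Y\times X$. Finally, $h(y,x)$ depends only on the projections of $y$ onto $Y$ and of $x$ onto $X$. Hence (2.2) holds everywhere. □

**Example 3.1** (*Polyhedral uncertainty*). Let $K=\mathbb R^n$ and let $\mathcal U$ be a polytope. If (2.2) holds, then each $\mathcal Ux$ is both a polytope and an ellipsoid. This forces $R=0$ or $\operatorname{rank}L\le1$, so $\mathcal U$ has rank one. Thus a polytope has the convexity property exactly when it has rank one. For interval uncertainty, this means that the uncertain entries lie in a single row or a single column. □

**Remark 3.1.** A Frobenius ball has the convexity property on $\mathbb R^n$ but, for $n\ge2$, not on $\mathbb R^n_+$. The reason is that more nominal matrices are regular on the orthant, where only nonnegative kernel vectors are excluded. Theorem 3.1(a) concerns this larger class of matrices. If regularity is dropped altogether, the matrix $A_0$ of Lemma 2.1 can be used for any $z\neq0$, and only the additive sets remain, whatever the cone.

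## 4. The radius of convexity

In this section $K=\mathbb R^n$, $m\ge n$ and $\mathcal U=-\mathcal U$. Define

$$
\theta(\mathcal U)=\sup\{\theta\in[0,1]:\ S_{\theta\mathcal U}(A,b)\text{ is convex for all regular }A\text{ and all }b\}.
$$

To interpret this number, let $\rho^*(A)$ be the infimum of those $\rho\geq0$ for which $A+\rho\,\mathcal U$ contains a rank-deficient matrix. By scaling, $\theta(\mathcal U)$ is the largest constant in $[0,1]$ such that, for all $A$ and $b$, the set $S_{\rho\mathcal U}(A,b)$ is convex whenever $\rho<\theta(\mathcal U)\rho^*(A)$.

For an ellipsoid and a fixed nonsingular square system, Polyak's principle [11] gives convexity at small radii, provided that the derivative of the solution with respect to the perturbation is surjective. We obtain a bound that is uniform in the data, together with a matching converse.

Let $\Lambda(\mathcal U)$ be the smallest $\Lambda\ge1$ such that

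$$
h(y,x)\,h(y',x')\le\Lambda\,h(y,x')\,h(y',x)\quad\text{for all }x,x',y,y', \tag{4.1}
$$

with $\Lambda(\mathcal U)=\infty$ if there is none. This is the cross-ratio that Birkhoff [3] used for positive kernels, applied here to $h$.

**Theorem 4.1.** *Let $m\ge n$ and $\mathcal U=\{\sum_{i=1}^ku_iE_i:\|u\|\le1\}$, where the $E_i\in\mathbb R^{m\times n}$ are arbitrary. Then*

$$
\frac1{2\Lambda(\mathcal U)+1}\ \le\ \theta(\mathcal U)\ \le\ \frac2{\Lambda(\mathcal U)}.
$$

**Proof.** Let $M(x)=[E_1x,\dots,E_kx]$, so that $h(y,x)=\|M(x)^Ty\|$.

For the upper bound, suppose that (2.3) holds with $\mathcal V=\theta\mathcal U$ and $\theta>0$. Let $D\in\mathcal U$ and $t>0$. Apply (2.3) to the points (3.2), with $\theta D$ in place of $D$ and $tx'$ in place of $x'$. We find that $tDx'\in\mathcal Ux$ or $\theta Dx\in t\,\mathcal Ux'$. Thus, for all $y,y'$ and every $t>0$,

$$
t\,|y'^TDx'|\le h(y',x)\quad\text{or}\quad\theta\,|y^TDx|\le t\,h(y,x').
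$$

It follows that

$$
\theta\,|y^TDx|\,|y'^TDx'|\le h(y,x')\,h(y',x), \tag{4.2}
$$

since otherwise some $t$ would violate both alternatives.

For $D=\sum_iu_iE_i$, the left side of (4.2) is $\theta|a^Tu||a'^Tu|$, where $a=M(x)^Ty$ and $a'=M(x')^Ty'$. If $a$ and $a'$ are nonzero, let $u$ be a unit vector bisecting the non-obtuse angle between the lines they span. Then

$$
|a^Tu|\,|a'^Tu|\ge\tfrac12\|a\|\|a'\|=\tfrac12h(y,x)h(y',x').
$$

This inequality is trivial if $a$ or $a'$ vanishes. Hence (4.1) holds with $\Lambda=2/\theta$, which proves the upper bound.

For the lower bound, let $\Lambda=\Lambda(\mathcal U)<\infty$ and $\theta=1/(2\Lambda+1)$. Any two points of $G_{\theta\mathcal U}$ can be written as

$$
P_\pm=\big(x\pm z,\ \theta M(x\pm z)(u\pm v)\big),\qquad\|u\pm v\|\le1.
$$

Then $\|u\|^2+\|v\|^2\le1$, and

$$
\begin{aligned}
P_++P_-&=2\big(x,\ \theta(M(x)u+M(z)v)\big),\\
P_+-P_-&=2\big(z,\ \theta(M(x)v+M(z)u)\big).
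\end{aligned}
$$

Suppose that $P_+-P_-\notin G_{\mathcal U}$. By separation, some $y$ satisfies

$$
h(y,z)<\theta\,y^T\big(M(x)v+M(z)u\big)\le\theta\|v\|h(y,x)+\theta h(y,z).
$$

In particular, $h(y,x)>0$ and $h(y,z)\le\|v\|h(y,x)/(2\Lambda)$. Inequality (4.1) transfers this estimate to every $y'$:

$$
h(y',z)\le\Lambda\,\frac{h(y,z)}{h(y,x)}\,h(y',x)\le\tfrac12\|v\|\,h(y',x).
$$

Since $\|u\|\le1-\frac12\|v\|^2$, we conclude that

$$
y'^T\big(M(x)u+M(z)v\big)\le\big(\|u\|+\tfrac12\|v\|^2\big)h(y',x)\le h(y',x)
$$

for every $y'$. Therefore $P_++P_-\in G_{\theta\mathcal U}$, and Lemma 2.2(b) applies. □

**Example 4.1** (*Entries known to different accuracies*). Let $\Delta_{ij}=s_{ij}u_{ij}$, where $s_{ij}\ge0$ and $\sum u_{ij}^2\le1$. Then $h(y,x)^2=\sum s_{ij}^2y_i^2x_j^2$. Here $\Lambda(\mathcal U)$ is the smallest $\Lambda\ge1$ for which

$$
s_{ij}s_{kl}\le\Lambda\,s_{il}s_{kj}\quad\text{for all }i,j,k,l.
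$$

Necessity follows by inserting coordinate vectors in (4.1). Sufficiency follows by squaring (4.1) and comparing the two sums term by term.

Let $m\ge n\ge2$, and let all weights equal $1$ except for one, which equals $\varepsilon\in[0,1]$. Then $\Lambda=1/\varepsilon$, and

$$
\frac{\varepsilon}{2+\varepsilon}\le\theta(\mathcal U)\le2\varepsilon.
$$

The Frobenius ball has $\theta=1$ by Example 2.2. Making a single one of its entries certain reduces $\theta$ to zero. □

Beyond ellipsoids, the cross-ratio alone does not determine the order of $\theta$. All the sets in our last result have $\Lambda=1$.

**Theorem 4.2.** *Let $m\ge n\ge2$, and let $\mathcal U_r$ be the unit ball of the entrywise $l_r$ norm on $\mathbb R^{m\times n}$. Then*

$$
\theta(\mathcal U_r)=\begin{cases}r-1,&1\le r\le2,\\ 0,&2<r\le\infty.\end{cases}
$$

**Proof.** Let $1/p+1/r=1$. Then $h(y,x)=\|y\|_p\|x\|_p$, so

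$$
G_{\theta\mathcal U_r}=\{(x,w):\|w\|_r\le\theta\|x\|_p\}.
$$

For the lower bound let $1<r\le2$, so that $2\le p<\infty$. We use the sharp convexity and smoothness inequalities for these norms (see [1]):

$$
\begin{aligned}
\|w+\omega\|_r^2+\|w-\omega\|_r^2&\ge2\|w\|_r^2+2(r-1)\|\omega\|_r^2,\\
\|x+z\|_p^2+\|x-z\|_p^2&\le2\|x\|_p^2+2(p-1)\|z\|_p^2.
\end{aligned}
$$

Take $\theta=r-1$, so that $\theta^2(p-1)=r-1$. If both points $(x\pm z,w\pm\omega)$ belong to $G_{\theta\mathcal U_r}$, the two inequalities give

$$
\|w\|_r^2-\theta^2\|x\|_p^2\le(r-1)\big(\|z\|_p^2-\|\omega\|_r^2\big).
$$

Hence $\|w\|_r\le\theta\|x\|_p$ or $\|\omega\|_r\le\|z\|_p$. This is (2.3), so $\theta(\mathcal U_r)\ge r-1$.

For the upper bounds fix $\theta\in(0,1]$. Let $x,z$ be unit vectors in $l_p$ and $w,\omega$ unit vectors in $l_r$, such that $\|x+sz\|_p$ and $\|w+s\omega\|_r$ are even functions of $s$. For $s>0$ put

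$$
\kappa=\frac{\|x+sz\|_p}{\|w+(s/\theta)\omega\|_r},\qquad P_\pm=\big(x\pm sz,\ \kappa(\theta w\pm s\omega)\big)\in G_{\theta\mathcal U_r}.
$$

If $\kappa>1$, then

$$
P_++P_-=2(x,\kappa\theta w)\notin G_{\theta\mathcal U_r},\qquad P_+-P_-=2s(z,\kappa\omega)\notin G_{\mathcal U_r},
$$

so (2.3) fails. It remains to choose the vectors so that $\kappa>1$.

If $1\le r<2$ and $\theta>r-1$, take $x,w$ to be positive multiples of $e_1+e_2$, and $z,\omega$ positive multiples of $e_1-e_2$. For $r=1$ and small $s$ we get $\kappa=1+s$. For $r>1$,

$$
\kappa=1+\frac{s^2}2\left(\frac1{r-1}-\frac{r-1}{\theta^2}\right)+O(s^4),
$$

which exceeds $1$ for small $s$.

If $r>2$, take $x=w=e_1$ and $z=\omega=e_2$. The numerator of $\kappa$ is $1+s^p/p+o(s^p)$, where $p<2$. The denominator is at most $1+s^2/(2\theta^2)$. Thus $\kappa>1$ for small $s$, whatever the value of $\theta>0$. □
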